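# Horizon reversals of break-even values for bandit processes with geometric responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the two-armed bandit process with one known arm and censored geometric survival times, Wang (2002) conjectured that the break-even values decrease with the horizon even when earlier patients are still under observation. We disprove this for every positive number of such patients and every geometric discount factor in $(0,1)$. For a suitable four-point prior and a suitable known mean, the break-even values are strictly increasing at all large horizons. We then prove the conjectured monotonicity for Poisson arrivals and exponential survival times. In that model it holds for any number of patients under observation, any nondegenerate prior with finite expected survival time, and any nonincreasing, integrable, log-concave discount function.

*MSC:* 62L05; 62L15

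*Keywords:* Bandit processes; Break-even value; Delayed responses; Dynamic programming; Horizon; Information bank

## 1. Introduction

Eick (1988) introduced bandit processes with geometric survival times as a model of clinical trials in which patients must be treated before earlier responses are complete. Each patient receives either an unknown treatment $x$ or a known treatment $y$. The patients still alive on $x$ form the *information bank*, which produces data whichever treatment is used next. For the classical theory with immediate responses, see Berry and Fristedt (1985).

A basic principle of that theory is that a longer horizon makes experimentation more attractive, since more patients can benefit from it. Wang (2000) proved this for Eick's model when the bank is empty. Wang (2002, Section 2) conjectured that it extends to a nonempty bank and reported supporting simulations. A nonempty bank is the essential case, because selecting $y$ then no longer ends the experiment.

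We show that the conjecture fails for every nonempty bank and every discount factor $\alpha\in(0,1)$. For a suitable prior and known mean, the conjectured inequality is reversed at all sufficiently large horizons (Theorem 1). The effect of a distant horizon turns out to be governed by the probability of abandoning a superior treatment, an event familiar from Rothschild (1974). We construct a trial in which giving $x$ to the first patient *increases* this probability. The cause is arithmetic: a bank of size $b$ accumulates successes in steps of $b$, so the point at which it crosses a decision boundary depends on divisibility by $b$. A smaller example, with a bank of size two, covers every known mean $k>1$ and also the undiscounted case (Theorem 2).

The principle does hold when patients arrive in a Poisson process and have exponential survival times (Theorem 3). No counterpart of Eick's restriction $\alpha\le 1/2$ is needed there. In related work, Wang and Bickis (2003) obtain an index for continuous delayed responses, under regularity conditions, as a monotone limit of break-even values. Caro and Yoo (2010) use coupling to study indexability when responses arrive in the order of allocation, which survival times do not. Hardwick et al. (2006) compute designs for Poisson arrivals and exponentially delayed binary responses.

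Section 2 gives the model and the conjecture. The negative results are in Section 3 and the positive result is in Section 4.

## 2. The model and background

One patient is treated at each of the times $0,1,2,\ldots$. The expected survival time on $y$ is $k>1$. Given $\theta$, each patient on $x$ independently survives each period with probability $\theta$ (a success) or dies (a failure). The expected survival time on $x$ is therefore $1/(1-\theta)$. The prior $\mu$ on $(0,1)$ gives this quantity a finite mean.

After $s$ successes and $f$ failures, the posterior $(s,f)\mu$ is proportional to $\theta^s(1-\theta)^f\mu(d\theta)$. As usual, $s$ may be real. The state is $(s,f,r)$, where $r$ is the size of the bank. We maximize the expected total discounted survival time under
$$D_n=(1,\alpha,\ldots,\alpha^{n-1},0,\ldots)\quad\text{or}\quad D=D_\infty=(1,\alpha,\alpha^2,\ldots).$$
Let $\Delta((s,f)\mu,r,D_n)$ be the optimal worth when the first selection is $x$, minus the optimal worth when it is $y$. A root in $s$ is a *break-even value* $s_n^*(r,f)$.

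Eick (1988) shows that $\Delta$ is nondecreasing in $s$ if each term of the discount sequence is at least the sum of all later terms. For $D$ this means $\alpha\le1/2$. Under that condition, Wang (2000) proves for $r=0$ that
$$s_1^*(r,f)\ge s_2^*(r,f)\ge s_3^*(r,f)\ge\cdots. \tag{1}$$
The conjecture considered here is that (1) also holds for $r>0$.

It is convenient to remove the normalization from the posterior. Put
$$\nu(d\theta)=\Big(\frac1{1-\theta}-k\Big)\mu(d\theta),\qquad G_\pm(s,f)=\int\theta^s(1-\theta)^f\,\nu_\pm(d\theta),\qquad G=G_+-G_-,$$
where $\nu_\pm$ are the positive and negative parts of $\nu$. Any finitely supported signed measure whose weights have the sign of $1/(1-\theta)-k$ arises in this way, up to a positive factor.

Subtract the worth of always using $y$, and multiply by $\int\theta^s(1-\theta)^f d\mu$. The worth of a strategy becomes
$$\int\theta^s(1-\theta)^f\,U(\theta)\,\nu(d\theta), \tag{2}$$
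where $U(\theta)$ is the expected discounted number of patients to whom it gives $x$. Write $a=1$ for $x$ and $a=0$ for $y$, and define
$$P_av(s,f,r)=\sum_{j=0}^{r+a}\binom{r+a}{j}v(s+j,\,f+r+a-j,\,j).$$
The optimal worth $v_n$ and the advantage $\delta_n$ satisfy $v_0=0$ and
$$v_{n+1}=\max_a\,(aG+\alpha P_av_n),\qquad \delta_{n+1}=G+\alpha P_1v_n-\alpha P_0v_n .$$
These equations also hold for $n=\infty$ when $\alpha<1$. The advantage $\delta_n$ is a positive multiple of $\Delta$, and $P_aG_\pm=G_\pm$. Moreover,
$$G\le\delta_n\le(1+\alpha+\cdots+\alpha^{n-1})\,G_+-G_- . \tag{3}$$
For the lower bound, start with $x$, ignore the new patient, and imitate the best strategy that starts with $y$. The upper bound follows from $0\le v_m\le(1+\cdots+\alpha^{m-1})G_+$.

We regard the individual outcomes on $x$ as read, period by period, from one sequence of Bernoulli($\theta$) observations. A *history* is the list of outcomes read so far.

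## 3. Asymptotic reversal for break-even values of $s$

Until Theorem 2, fix $\alpha\in(0,1)$. A stationary rule *abandons* $x$ when it reaches a state with an empty bank at which it selects $y$. For a given initial state, let $p^x_\theta$ and $p^y_\theta$ be the probabilities of abandonment when the first selection is $x$ or $y$, respectively, and the rule is followed afterwards.

**Lemma 1.** *Suppose that $\mu$ has finite support and $\delta_\infty(s,f,r)=0$. Then*
$$\phi(u)=\lim_{n\to\infty}\alpha^{-n}\delta_n(s+u\alpha^n,f,r)$$
*exists for every real $u$. For some stationary rule that is optimal for $D$ at every state,*
$$(1-\alpha)\phi(0)=\int\theta^s(1-\theta)^f\,(p^x_\theta-p^y_\theta)\,\nu_+(d\theta). \tag{4}$$

**Proof.** Put $e_n=\alpha^{-n}(v_\infty-v_n)$. Then
$$\max(G,0)\le(1-\alpha)e_n\le G_+ .$$
For the lower bound, follow an optimal strategy for $D_n$ and then use one treatment forever. For the upper bound, truncate an optimal strategy for $D$.

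With $\gamma_a=v_\infty-aG-\alpha P_av_\infty\ge0$, we have
$$e_{n+1}=\min_a\,(\alpha^{-n-1}\gamma_a+P_ae_n).$$
At a fixed state and for large $n$, only selections with $\gamma_a=0$ can attain the minimum. These are the selections that are optimal for $D$.

Call a state *terminal* if its bank is empty and $v_\infty=0$. There $e_n=0$ and $y$ is optimal. At any other state with an empty bank, $\gamma_0=(1-\alpha)v_\infty>0$. Thus every optimal selection at a nonterminal state produces at least one observation.

Let $\nu$ have weight $w_i$ at $\theta_i$, write $\ell_i=\theta_i^s(1-\theta_i)^f$, and set
$$H=\sum_{w_i>0>w_j}\sqrt{|w_iw_j|\,\ell_i\ell_j}\ \ge\ \min(G_+,G_-).$$
Choose $\kappa<1$ that bounds $\sqrt{\theta_i\theta_j}+\sqrt{(1-\theta_i)(1-\theta_j)}$ for all these pairs. Then $P_aH\le\kappa H$ whenever an observation is produced.

The oscillation $\omega=\limsup e_n-\liminf e_n$ vanishes at terminal states. It satisfies $\omega\le H/(1-\alpha)$ and $\omega\le\max_{a:\gamma_a=0}P_a\omega$. Iterating gives $\omega\le\kappa^mH/(1-\alpha)$ for all $m$. Hence $e_n$ converges to a limit $e$, and $e=\min_{a:\gamma_a=0}P_ae$.

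Let the rule choose a minimizing $a$, with $y$ at terminal states. The function $K=G_+-(1-\alpha)e$ is invariant under the corresponding operator. It lies between $0$ and $H$, and it equals $G_+$ at terminal states. When the operator is applied $m$ times, the nonterminal states contribute at most $\kappa^mH$. Therefore
$$K=\int\theta^s(1-\theta)^f\,\Pr\nolimits_\theta(\text{abandonment})\,\nu_+(d\theta).$$
At the given state, $\alpha^{-n-1}\delta_{n+1}=P_0e_n-P_1e_n\to(P_1K-P_0K)/(1-\alpha)$. This proves (4).

For general $u$, put $e_n^u(s,f,r)=\alpha^{-n}[v_\infty(s,f,r)-v_n(s+u\alpha^n,f,r)]$. At each state,
$$e^u_{n+1}=\min_a\,\big(\alpha^{-n-1}\gamma_a-au\,\partial_sG+P_ae_n^{\alpha u}\big)+o(1).$$
By (2), $|e_n^u-e_n|\le C|u|(G_++G_-)$ for large $n$, where $C$ depends only on $\alpha$ and the support of $\mu$. The oscillation $\omega^u$ of $e_n^u$ therefore satisfies
$$\omega^u\le2C|u|(G_++G_-),\qquad \omega^u\le\max_aP_a\omega^{\alpha u}.$$
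Iterating gives $\omega^u=0$. Consequently
$$\alpha^{-n-1}\delta_{n+1}(s+u\alpha^{n+1},f,r)=u\,\partial_sG+(P_0-P_1)e_n^{\alpha u}+o(1)$$
converges. □

We now look for rules under which $p^x_\theta>p^y_\theta$. Fix $r\ge1$ and $A=4/(1-\alpha)$. For a large integer $Q$, let
$$M=15^{Q^6},\qquad B=M^2+1-\tfrac12r(r+1),\qquad h=Q^{-5}M^{-2},\qquad \eta=(QM)^{-1/2},$$
and put $h'=(1+\eta)h$. The log-likelihood ratio of $\theta=1-h$ against $\theta=1-h'$ is
$$Z(s,f)=s\log\frac{1-h}{1-h'}-f\log(1+\eta).$$
Consider any stationary rule on nonnegative integer states $(s,f,b)$ with the following properties.

- **(R1)** It selects $x$ if $f=0$ and $s\ge1$.
- **(R2)** When $f=1$, it selects $x$ if and only if $s\ge B$.
- **(R3)** It selects $y$ if $f\ge2$, $s\le M^4$ and $Z\le1$.
- **(R4)** It selects $x$ if $s\ge B+f$ and $Z\ge\log(4A)$.

In the next two lemmas $\theta=1-h$, and $p(s,f,b)$ is the probability of abandonment from $(s,f,b)$. Estimates refer to $Q\to\infty$ and are uniform over the rules and states concerned. Call a state *central* if
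$$2\le f\le M^{1/4},\qquad s\le M^{11/5},\qquad b\le M^{11/10}.$$

**Lemma 2.**

(a) *Start from a state with $f\le1$, $f+b\ge2$, $s\le2M^2$ and $b\le2M$. Whatever selections are made, the first state with $f\ge2$ is central with probability $1-O(h^2)$.*

(b) *If $s\ge B$, then $p(s,1,b)=o(1)$.*

(c) *If $(s,f,b)$ is central and $b\le2M$, then $p(s,f,b)=1-o(1)$.*

(d) *If $(s,f,b)$ is central and $0\le j\le2M$, then $|p(s+j,f,b)-p(s,f,b)|\le j\,o(h)$.*

**Proof.** (a) The bank stays nonempty while $f\le1$. By binomial tail bounds, with probability $1-O(h^2)$ there are at least two failures among the next $M^{21/10}$ observations and fewer than $M^{1/4}-1$ among the next $2M^{21/10}$.

The number at risk grows by at most one per period. On the event just described, its value $N$ in the period of the second failure thus satisfies $\sum_{2M<i<N}i\le M^{21/10}$. Hence $N\le M^{11/10}$. That period ends within $2M^{21/10}$ observations, so the resulting state is central.

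(b) With probability at least $1-1/Q$, the next $Q^4M^2$ observations are all successes. By (R2) the bank then reaches size $Q^2M$, so it can become empty only when $f\ge Q^2M$.

Let $Y_1,Y_2,\ldots$ be the lengths of the success runs preceding the future failures. They are independent and identically distributed, with mean $1/h-1$ and variance at most $h^{-2}$. The inequality of Hájek and Rényi (1955) gives, for their averages,
$$\Pr\Big(\sup_{n\ge n_0}|\bar Y_n-EY_1|\ge c\Big)\le \frac{2\operatorname{Var}Y_1}{n_0c^2}.$$
Take $n_0=Q^2M-1$ and $c=\eta/(8h)$. With probability $1-O(1/Q)$, every state reached with $f\ge Q^2M$ has
$$s\ge(f-1)(1-h-\eta/8)/h\ge f(1-\eta/4)/h .$$
Such a state has $s\ge B+f$ and
$$Z\ge s\eta h-f(\eta-\eta^2/3)\ge f\eta^2/12\ge Q/12.$$
So (R4) prevents abandonment.

(c) The increment of $Z$ due to one observation is at most $\eta$ in absolute value and has variance at most $2h\eta^2$. Its mean is a Kullback–Leibler divergence, which is at most $(h'-h)^2/[h'(1-h')]\le2h\eta^2$.

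For independent centered variables bounded by $K$ and with total variance at most $v$, the probability that some partial sum reaches $c$ is at most $\exp\{-c^2/(2v+2Kc)\}$ (Freedman, 1975). Hence, if $Lh\eta^2\le1/8$,
$$\Pr\big(Z\text{ exceeds its initial value by }\tfrac12\text{ within }L\text{ observations}\big)\le\exp\Big\{-\frac1{64Lh\eta^2+32\eta}\Big\}. \tag{5}$$
At a central state $Z=o(1)$, even after $s$ is increased by at most $2M$. For the values of $L$ used below, $s$ also stays below $M^4$. Thus, outside the event in (5), (R3) applies throughout the next $L$ observations.

If no new patient receives $x$, the number of remaining observations has mean $b/h\le2M/h$. With probability $1-o(1)$ it is at most $L=\sqrt Q\,M/h$. Since $Lh\eta^2=Q^{-1/2}$, (5) proves (c).

(d) Take $L=4M^{3/4}/h$, so that the bound in (5) is $O(h^2)$. If $b\le M^{3/4}$, the next $L$ observations contain $b$ failures with probability $1-O(h^2)$. Both abandonment probabilities are then $1-O(h^2)$, which suffices.

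If $b>M^{3/4}$, put $m=\lceil M^{3/4}/(bh)\rceil$. Then $2mb\le L$ and $2mh\le4$. From either state, the rule selects $y$ in the next $2m$ periods with probability $1-O(h^2)$. It is therefore enough to compare, in total variation, the states reached after $2m$ selections of $y$.

In these periods each of the $b$ patients contributes an independent pair (successes, failures). Each value $(i,1)$ with $0\le i<2m$ has probability at least $e^{-5}h$. The law of the pair is thus a mixture that gives weight $2e^{-5}mh$ to the uniform law on these values. With probability $1-O(h^2)$, the number $N$ of patients drawn from the uniform component is at least $e^{-5}M^{3/4}$.

Write their numbers of successes as $I_l+m\xi_l$, where $I_l$ is uniform on $\{0,\ldots,m-1\}$, $\xi_l$ is a fair bit, and all these variables are independent. Condition on everything except $I_1,\xi_1,\ldots,\xi_N$. The final number of failures and the final bank size are then fixed. The final number of successes is a constant plus $I_1+m\sum\xi_l$, whose law is unimodal with largest atom at most $1/(m\sqrt N)$. A shift by $j$ changes this law in total variation by at most
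$$j/(m\sqrt N)=O(jbhM^{-9/8})=O(jhM^{-1/40}).\qquad\square$$

**Lemma 3.** *For large $Q$, every rule satisfying (R1)–(R4) has $p^x_{1-h}-p^y_{1-h}\ge Qh/100$ at the initial state $(0,0,r)$.*

**Proof.** If the first selection is $y$, then with probability at least $1-rh$ the next state is $(r,0,r)$, where the rule selects $x$. Hence $p^y_{1-h}\le rh+p(r,0,r)$.

Run two trials on the same observations. The first starts at $(0,0,r)$ with $x$, and the second starts at $(r,0,r)$. While they make the same selections, their states are $(s,f,b)$ and $(s+r,f,b)$. Stop as soon as either

(i) $f\ge2$, or

(ii) $f=1$ and $B-r\le s<B$.

By (R1) and (R2), the selections agree until then. By Lemma 2(a) and (d), stops of type (i) contribute $o(h)$ to $p^x_{1-h}-p(r,0,r)$.

At a stop of type (ii), the single failure occurred in the period with $b+1$ patients at risk, where $b\ge r$, and nobody has received $x$ since. At the end of that period the first trial had
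$$s_b=(r+1)+\cdots+(b+1)-1=\tfrac12b(b+3)-\tfrac12r(r+1) \tag{6}$$
successes. As $s_b<B$, we have $b\le2M$.

The first trial now selects $y$. With probability $(1-h)^b$ it moves to $(s+b,1,b)$. From this state and from $(s+r,1,b)$, the rule selects $x$ until the second failure. Using common observations again, Lemma 2(a) and (d) give
$$|p(s+b,1,b)-p(s+r,1,b)|=o(bh).$$
With the remaining probability $(1+o(1))bh$, the first trial sees a failure. By Lemma 2(a) and (c), it then abandons $x$ with conditional probability $1-o(1)$. On the other hand, $p(s+r,1,b)=o(1)$ by Lemma 2(b). Thus at every stop of type (ii),
$$p(s,1,b)-p(s+r,1,b)=(1+o(1))\,bh>0. \tag{7}$$

Now let $b$ be a divisor of $M^2$ in $(M/5,M]$. There are at least $Q^6$ such divisors, namely
$$M\,3^{-i}\,5^{\lfloor i\log_53\rfloor},\qquad 1\le i\le Q^6 .$$
Since $b$ is odd, $B-1-s_b=M^2-b(b+3)/2$ is a nonnegative multiple of $b$. The first trial therefore stops at $(B-1,1,b)$ with probability $(b+1)h(1-h)^{B-1}\ge bh/2$. Summing (7) over these stops gives
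$$p^x_{1-h}-p^y_{1-h}\ge(1+o(1))\,\frac{Q^6M^2h^2}{50}-O(h)=(1+o(1))\frac{Qh}{50}.\qquad\square$$

It remains to find a prior that forces the optimal rule to have this form.

**Theorem 1.** *Let $0<\alpha<1$, $r\ge1$ and $f\ge0$. There exist $k>1$, a prior $\mu$ on four points of $(0,1)$, and $c>0$ such that the break-even value $s_n^*(r,f)$ is unique and positive for each $1\le n\le\infty$, and*
$$s_n^*(r,f)=s_\infty^*(r,f)-(c+o(1))\,\alpha^n\qquad(n\to\infty).$$
*In particular, $s_n^*(r,f)<s_{n+1}^*(r,f)$ for all sufficiently large $n$.*

**Proof.** It suffices to treat $f=0$, since the prior can afterwards be divided by $(1-\theta)^f$ and normalized. Fix $Q>500A$ large enough for Lemma 3, and let $1/k=(h+h')/2$. For small $\varepsilon>0$ put $w=\varepsilon^{1-2B}$, and define $\nu$ by the following table.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\theta_i$ | $\varepsilon^2$ | $1-h'$ | $1-h$ | $1-4Ah/w$ |
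| weight | $-Aw$ | $-A$ | $1$ | $w$ |

The signs are those of $1/(1-\theta_i)-k$, so $\nu$ corresponds to a prior. Until the last paragraph of the proof, $Q$ is fixed and estimates refer to $\varepsilon\to0$.

Define $\sigma>0$ by $A\theta_1^\sigma=1/2$, so that $\sigma\to0$. Since $G_-(0,0)=AG_+(0,0)$, (3) gives $\delta_n(0,0,r)<0$. For $s\ge\sigma$,
$$\theta_4^{-s}G_-(s,0)\le\tfrac12w\theta_4^{-\sigma}+A<w\le\theta_4^{-s}G_+(s,0),$$
so $\delta_n(s,0,b)>0$ for every $b$. All nonnegative roots therefore lie in $(0,\sigma)$.

*The optimal selections.* Let $0\le\tau\le\sigma$. We claim that the selections prescribed by (R1)–(R4) at $(s,f,b)$ are uniquely optimal at $(\tau+s,f,b)$, for every horizon. Multiplication by $\theta^\tau$ leaves the first weight in $[-Aw,-w/2]$ and changes the others by factors $1-o(1)$. We compare the absolute contributions of the four atoms to $G$ and apply (3).

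Property (R1) has just been shown.

For (R2), let $f=1$. If $s<B$, the first atom contributes at least $1/(4\varepsilon)$, while $G_+\le(4A+1)h$. If $s\ge B$, divide all contributions by $\theta_4^s$. The fourth becomes $(4-o(1))Ah$, the second is at most $2Ah$, and the first is $O(\varepsilon)$.

In the region of (R3), the ratio of the fourth contribution to the third is at most $(1+o(1))16A^2w^{-1}\theta_3^{-M^4}=o(1)$. The ratio of the third to the second is $(1+o(1))e^Z/A$. Thus $G_+\le3G_-/A<(1-\alpha)G_-$.

In the region of (R4), the ratio of the second contribution to the third is at most $1/4$. The ratio of the first to the third is at most $(1+o(1))Aw(\varepsilon^2/\theta_3)^{B+f}h^{-f}=O(\varepsilon)$, uniformly in $f$. Thus $G>0$, and the claim is proved.

*Uniqueness of the roots.* By (2), the optimal worth from $(\tau,0,r)$ with a prescribed first selection is Lipschitz in $\tau\in[0,\sigma]$, uniformly in $n$. Where it is differentiable, its derivative is $\int\theta^\tau\log\theta\;U(\theta)\,\nu(d\theta)$ for an optimal strategy.

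The last three atoms contribute $O(1)$ to this derivative. The coefficient of $U(\theta_1)$ is at least $w|\log\varepsilon|$. If the first selection is $x$, then $U(\theta_1)\ge1$. If it is $y$, then $U(\theta_1)\le r\varepsilon^2/(1-\alpha)$, because by the claim $x$ is never used when all $r$ patients die in the first period.

So for small $\varepsilon$, every function $\delta_n(\cdot,0,r)$ has slope at least one on $[0,\sigma]$. It has exactly one root $s_n^*$. Write $s^*=s_\infty^*$.

*The sign of $\phi(0)$.* Apply Lemma 1 at $(s^*,0,r)$. By the claim and Lemma 3, the third atom contributes at least $(1-o(1))Qh/100$ to (4). The fourth contributes at least $-w\theta_4^{s^*}p^y_{\theta_4}$, which we now bound.

Fix an integer $L>B$ with $(L+1)\theta_2^{L-1}\le h/2$. By (R1), abandonment after only one failure requires $r=1$ and a failure in the first period. Under $\theta_4$ this has probability $4Ah/w$. The probability of at least two failures among the first $L$ observations is at most $L^2(4Ah/w)^2$.

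Let $E$ consist of all other histories that end in abandonment. They have at most one failure among their first $L$ observations. Since $y$ is optimal at the point of abandonment, (3) gives $G_+\le G_-$ there. Summing over $E$,
$$w\theta_4^{s^*}\Pr\nolimits_{\theta_4}(E)\le Aw\Pr\nolimits_{\theta_1}(E)+A\Pr\nolimits_{\theta_2}(E)\le A(L+1)\big(w\varepsilon^{2L-2}+\theta_2^{L-1}\big)\le \frac{Ah}2+o(1).$$
Altogether $w\theta_4^{s^*}p^y_{\theta_4}\le5Ah$ for small $\varepsilon$. As $Q>500A$, we can fix $\varepsilon$ so that $\phi(0)>0$.

The function $\phi$ is Lipschitz and has slope at least one, so it has a unique root $-c<0$. If $u_1<-c<u_2$, then for large $n$,
$$\delta_n(s^*+u_1\alpha^n,0,r)<0<\delta_n(s^*+u_2\alpha^n,0,r).$$
Hence $\alpha^{-n}(s_n^*-s^*)\to-c$, and $s_{n+1}^*-s_n^*\sim c(1-\alpha)\alpha^n$. □

For $\alpha\le1/2$ these examples satisfy the discount condition of Eick and Wang, and the prior is nondegenerate with no mass at $0$ or $1$. Thus (1) fails for every $r>0$.

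The value of $k$ in Theorem 1 is very large. The next result allows any $k>1$ and reduces to a count that can be checked by hand.

**Theorem 2.** *For every $k>1$ and $0<\alpha\le1$, there is a three-point prior $\mu$ such that*
$$\Delta(\mu,2,D_{600})>0>\Delta(\mu,2,D_{601}).$$
*The same inequalities hold for some mixture of three beta distributions.*

**Proof.** Let $\nu$ have weights $1$, $-c$ and $-\varepsilon^{3/2}$ at $1-\varepsilon$, $\varepsilon^{2/85}$ and $\varepsilon^{1/8699}$, respectively, where $1/2\le c\le1000$. For small $\varepsilon$ this corresponds to a prior. Only finitely many states are reachable from $(0,0,2)$ within the horizon. At these states, uniformly in $c$,
$$G_+\sim\varepsilon^f,\qquad G_-\asymp\varepsilon^{2s/85}+\varepsilon^{3/2+s/8699}.$$
By (3), after the first period an optimal strategy selects $x$ at $f=0,1,2$ exactly when $s\ge1$, $s\ge43$ and $s\ge4350$, respectively.

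Take the best strategy for $D_{601}$ that starts with $x$, and the best strategy for $D_{600}$ that starts with $y$. Let $J^x$ and $J^y$ be the respective sums of $\max(G,0)$ over all histories at time 600. Truncating the first strategy and extending the second gives
$$\delta_{601}-\delta_{600}\le\alpha^{600}(J^x-J^y).$$
Each $J$ equals $1-\sum\min(G_+,G_-)$. Histories with $f\ge3$ or $s\ge4350$ contribute $o(\varepsilon^2)$ to this sum.

Consider a history with $f\le2$, and count the two initial patients among those given $x$. Before the second failure, $y$ is selected at most $1+43$ times. Hence by time 51 either a tenth patient has received $x$ or the second failure has been seen.

If the tenth patient comes first, then $s\ge8\cdot549>4350$ at time 600. If the second failure comes first, then $x$ is not used again and $s\le9\cdot51+7\cdot549<4350$. Thus $J=1-N\varepsilon^2+o(\varepsilon^2)$, where $N$ counts the placements of the first two failures for which the second failure comes first.

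Suppose the first failure occurs with $b+1$ patients at risk. Then $2\le b\le8$ after an initial $x$, and $1\le b\le8$ after an initial $y$. The number of placements is
$$\binom{b+1}2+(b+1)\Big(b\,t_b+\sum_{i=b+1}^8 i\Big),$$
where $t_b$ is the number of further periods that $b$ survivors need to reach $s\ge43$. With $s_b$ as in (6), it equals $\lceil(43-s_b)/b\rceil$ after $x$ and $\lceil(41-s_b)/b\rceil$ after $y$.

| $b$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $t_b$ after $x$ | – | 21 | 13 | 8 | 6 | 4 | 2 | 1 |
| $t_b$ after $y$ | 42 | 20 | 12 | 8 | 5 | 3 | 2 | 0 |

Therefore
$$N^x-N^y=(6+12+30+42+72)-[1+2(42+35)]=7.$$
So for small $\varepsilon$ we have $\delta_{601}<\delta_{600}$ for all $c\in[1/2,1000]$. By (3), both are positive at $c=1/2$ and both are negative at $c=1000$. Choose $c$ so that their sum is zero.

Finally, both advantages depend continuously on finitely many values of $G$. The inequalities therefore persist when each atom of $\mu$ is replaced by a sufficiently concentrated beta distribution. □

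These results do not decide whether (1) holds for a single beta prior.

## 4. Monotone structures for break-even values under Poisson arrivals

Now let one patient arrive at time 0 and the others in a Poisson process of constant rate. Survival times on $x$ are exponential with unknown hazard $h$ and are monitored continuously. The prior $\mu$ on $(0,\infty)$ satisfies $\int h^{-1}d\mu<\infty$. After total time on test $s>0$ and $f$ deaths, the posterior $(s,f)\mu$ is proportional to $h^fe^{-hs}\mu(dh)$.

A patient arriving at time $t$ has weight
$$\alpha_\beta(t)=\exp\Big(-\int_0^t\beta(v)\,dv\Big),$$
where the *discount rate* $\beta:[0,\infty)\to[0,\infty]$ is nondecreasing and not identically zero. Thus $\alpha_\beta$ is nonincreasing, integrable and log-concave. A constant rate $\rho$ with horizon $T$ corresponds to $\beta=\rho$ on $[0,T]$ and $\beta=\infty$ afterwards.

Write $\Delta(\mu,r,\beta)$ for the advantage of $x$ at time 0. The problem faced at time $t$ has discount rate $\beta(t+\cdot)$. By dynamic programming, it is optimal to select $x$ exactly when the current advantage is nonnegative, and auxiliary randomization does not help. We select $y$ once $\alpha_\beta(t)=0$.

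Let $N_t$ count the patients given $x$ by time $t$, including the $r$ initial ones, and call it the *level*. Let $L_t$ be their total time on test since time 0, called the *exposure*. By lack of memory, the number of deaths can be represented as $F(L_t)$, where $F$ is a Poisson process of rate $h$ given $h$, and
$$dL_t/dt=\min(N_t,m)-F(L_t). \tag{8}$$
Here $m=\infty$. In the proof we also use finite $m\ge r$, meaning that only the first $m$ patients on $x$ are followed up.

For a fixed path of $F$, equation (8) preserves order: a trial that starts with at least as much exposure as another, and remains at a level at least as high, keeps at least as much exposure. Indeed, the paths are piecewise linear, and their right derivatives are ordered whenever they meet.

A Markov rule makes its selection a function of $(t,L,F(L),N)$. Call it *time-monotone at level $N$* if, for fixed $(L,F(L))$, selecting $x$ at some time implies selecting $x$ at all earlier times.

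**Lemma 4.** *Two trials start at time 0 with exposure 0, at levels $r+1$ and $r$. They use the same Markov rule, which is time-monotone at all levels above $r$. Mark the second trial by primes. The trials can be constructed with the same $(h,F)$ so that $N_t\ge N_t'$ and $L_t\ge L_t'$ for all $t$. Apart from auxiliary variables independent of $(h,F)$, their evolution up to time $t$ uses $F$ only on $[0,L_t]$.*

**Proof.** Give each trial an independent Poisson arrival stream for each level. The second trial starts its stream for level $j$ on entering that level. Let $(t_j,\ell_j)$ and $(t_j',\ell_j')$ be the time and exposure at which the two trials enter level $j$. We maintain the following property for $j\ge r+1$:

> If $t_j'<\infty$, then $t_j<\infty$ and $\ell_j\le\ell_j'$, and the first trial, if held at level $j$, would reach exposure $\ell_j'$ at a time $\tau_j\in[t_j,t_j']$.

For $j=r+1$ this follows from (8).

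At level $j$, let the first trial use its own stream until its exposure reaches $\ell_j'$. From then on, let it use the second trial's level-$j$ stream, read from its beginning. If the second trial never enters level $j$, no switch is made.

Given $(h,F)$ and the streams of lower levels, the switching time is fixed. The spliced stream is thus Poisson and independent of those variables, so the first trial has the correct law. Whether the second trial enters level $j$ at an exposure at most $\ell$ depends on $F$ only through $[0,\ell]$. Hence the first trial never uses $F$ beyond its own exposure.

Suppose that the second trial leaves level $j$ at time $t_j'+v$. If the first is still at level $j$ just before time $\tau_j+v$, it then has an arrival at the same exposure $\ell'_{j+1}$. Since $\tau_j+v\le t_j'+v$, time-monotonicity makes it select $x$.

In all cases, therefore, the first trial enters level $j+1$ by time $\tau_j+v$, at an exposure at most $\ell'_{j+1}$. Entering earlier can only speed up its exposure, so the property holds for $j+1$. Thus $t_j\le t_j'$ for all $j$. This gives $N_t\ge N_t'$, and then $L_t\ge L_t'$ by (8). □

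**Theorem 3.** *In the model of this section, the following hold for every $r\ge0$.*

(a) *If $\beta\ge\beta'$ are discount rates, then $\Delta(\mu,r,\beta)\le\Delta(\mu,r,\beta')$.*

(b) *If $\mu$ is nondegenerate, then for each $f$ there is $s^*_\beta(r,f)\in[0,\infty]$ such that $y$ is uniquely optimal at $(s,f,r)$ for $0<s<s^*_\beta(r,f)$, and $x$ is uniquely optimal for $s>s^*_\beta(r,f)$. This value is nondecreasing in $\beta$, $f$ and $k$.*

**Proof.** Subtract the worth of always using $y$, and allow any $\mu$-integrable net reward $g(h)$ in place of $1/h-k$.

(a) First take bounded discount rates and $m=r+q<\infty$. We use induction on $q$, simultaneously for all priors, rewards and bank sizes. If $q=0$, selections do not affect the observations, and $\Delta=\int g\,d\mu$ does not depend on $\beta$.

Let $q\ge1$. At levels above $r$, fewer than $q$ further patients can be followed up. Since $\beta(t+\cdot)$ is nondecreasing in $t$, the induction hypothesis shows that the optimal rule is time-monotone at these levels. Lemma 4 therefore applies to the optimal continuations after an initial $x$ and after an initial $y$.

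Let $R^x(t)$ and $R^y(t)$ be their expected discounted net rewards from patients arriving after $t$. We claim that
$$R^x(t)\ge R^y(t). \tag{9}$$
Run the coupled trials up to time $t$. By Lemma 4, $L_t$ is a stopping time for the filtration generated by $F$ and the auxiliary streams. Given these streams and $F$ on $[0,L_t]$, the law of $h$ is therefore the first trial's posterior, and $F$ continues as a Poisson process of rate $h$. The same holds for the second trial at $L'_t$.

Now give both trials one fresh, common arrival stream. Let the second continue optimally, and let the first copy its selections. By (8) the first trial stays ahead in exposure, so it always has the information needed to copy. This continuation earns $R^y(t)$ in expectation and cannot beat the first trial's optimal continuation. This proves (9).

Put $\beta_u=\beta'+u(\beta-\beta')$ for $0\le u\le1$. The worth of a fixed strategy has derivative
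$$-\int_0^\infty(\beta-\beta')(t)\,R(t)\,dt$$
in $u$, where $R(t)$ is its expected reward after $t$ under $\beta_u$. This derivative is bounded uniformly over strategies, because $\alpha_{\beta'}$ decays exponentially. The two optimal worths are thus Lipschitz in $u$. Wherever they are differentiable, their derivatives agree with those of optimal strategies (the envelope argument; see Milgrom and Segal, 2002). By (9), applied to $\beta_u$, for almost every $u$,
$$\frac d{du}\Delta(\mu,r,\beta_u)=-\int_0^\infty(\beta-\beta')(t)\,[R^x(t)-R^y(t)]\,dt\le0 .$$
This completes the induction.

The truncated and untruncated models coincide for the first $q$ arrivals. The worth of all later arrivals tends to zero as $q\to\infty$, uniformly over strategies. Hence (a) holds for $m=\infty$ and bounded rates. For general rates, use $\min(\beta,C)$ and $\min(\beta',C)$ and let $C\to\infty$. The discount functions converge in $L^1$, so the worths converge uniformly over strategies.

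(b) By (a), the optimal rule is time-monotone at every level. The worth of a strategy is $\int U\,d\nu$, where $\nu=g\,d\mu$ and $U(h)$ is its expected discounted number of selections of $x$. Write $\delta(\nu)$ for the advantage.

Let $T_1$ be the first arrival time after 0. In Lemma 4 we have $t_{r+1}=0$, the time $t'_{r+1}$ is no earlier than the second trial's first arrival, and $t_j\le t_j'$ for all $j$. So the optimal continuations satisfy
$$U^x(h)-U^y(h)\ge c:=1-E\alpha_\beta(T_1)>0\qquad\text{for all }h .$$
For $\nu\le\nu'$, the envelope argument along the segment from $\nu$ to $\nu'$ now gives
$$\delta(\nu')-\delta(\nu)\ge c\,(\nu'-\nu)\big((0,\infty)\big). \tag{10}$$

The advantage $\Delta((s,f)\mu,r,\beta)$ has the sign of $\delta(\nu)$ for
$$\nu(dh)=(kh)^f\,e^{-(h-1/k)s}\,(1/h-k)\,\mu(dh).$$
Considering $h<1/k$ and $h>1/k$ separately shows that this measure increases with $s$ and decreases with $f$. Its total mass increases strictly with $s$, because $\mu$ is nondegenerate. By (10), the threshold $s^*_\beta(r,f)$ exists and is nondecreasing in $f$.

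Applying (10) to $h^fe^{-hs}(1/h-k)\mu(dh)$ gives monotonicity in $k$. Monotonicity in $\beta$ follows from (a). □

**Corollary 1.** *With Poisson arrivals, exponential survival times and a nondegenerate prior of finite expected survival time, the break-even value for a constant discount rate $\rho\ge0$ and a finite horizon $T$ is nonincreasing in $T$ and nondecreasing in $\rho$, for all $r$ and $f$.*
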